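# Ensemble Estimation of Entropy and Divergence via $k$-Nearest Neighbors Beyond the Curse of Dimensionality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighted ensembles of $k$-nearest neighbor (nn) estimators attain the parametric mean squared error (MSE) rate for entropy and divergence in any fixed dimension $d$. These results rest on expansions in $(k/N)^{1/d}$, so they say nothing until the sample size $N$ is exponential in $d$. We show that the same ensembles, with new offline weights, work far below that size, where the nearest and farthest neighbors of a point are at almost the same distance. For analytic densities with sufficiently weak dependence on an arbitrarily rotated cube, they estimate the Shannon entropy and the Kullback–Leibler divergence to any fixed accuracy per coordinate from polynomially many samples. Their absolute error vanishes with quasi-polynomially many samples. They require no knowledge of the coordinate axes, the boundary or the dependence structure. On the torus with the maximum metric, the MSE is at most $Cd^2N^{-c/\ln d}$, and we prove that the order $1/\ln d$ of this exponent is minimax optimal.

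## I. Introduction

Entropy and information divergence are used to select features, learn dependence structure and compare populations, often from data with many coordinates. Estimators based on $k$-nn distances [4], [5] are popular for these tasks because they need no model and no coordinate system. Their weakness is a bias that decays like $(k/N)^{1/d}$. Moon, Sricharan and Hero [1], building on [2], [3], cancel this bias on the unit cube by a weighted sum over $k$. They obtain an MSE of $O(1/N)$ for fixed $d$ and sufficiently smooth densities.

That rate leaves open whether ensembles overcome the curse of dimensionality. When $\ln N=o(d)$, the expansion parameter $(k/N)^{1/d}$ tends to one. Pairwise distances then typically concentrate, which is commonly taken to mean that nearest neighbors carry no local information [12].

We prove that $k$-nn ensembles succeed in this regime. For any $\beta<1/2$, and for analytic densities with sufficiently weak dependence, a weighted sum of at most $\ln N$ of the plug-in estimators in [1] estimates the entropy and the Kullback–Leibler (KL) divergence with root MSE at most
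$$
Cd\exp\left(-(\ln N/\ln d)^{\beta}\right),\qquad d\le N\le e^{\sqrt d},
$$
where $C$ is independent of $d$ and $N$. A single plug-in estimator can have error of order $d$ throughout this range. The class of densities is nonparametric and permits interactions of every order among all coordinates. We also show that no estimator achieves error $\epsilon$ on this class with a number of samples polynomial in $d$ and $1/\epsilon$.

Much is known in fixed dimension. Berrett et al. [6] and Berrett and Samworth [7] proved that weighted $k$-nn estimators are efficient. Minimax rates under various smoothness and tail conditions were obtained in [8], [9], [11]. Holzmann and Meister [10] estimate divergences when only the density ratio is smooth. None of these works treats the case $\ln N=o(d)$.

In growing dimension, Goldfeld et al. [13] showed that entropy estimation can require exponentially many samples even for Gaussian-smoothed distributions, so some restriction beyond smoothness is needed. Positive results are available for methods that fit a model, such as a Gaussian [14], a forest [15] or a discrete Markov random field [16]. We know of no earlier consistency result for a $k$-nn entropy or divergence estimator on a full-dimensional nonparametric class with subexponential sample size.

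Our approach adapts Barvinok's interpolation method [17] from approximate counting. In that method, a region free of complex zeros allows the logarithm of a partition function to be extrapolated from an easy regime to a hard one. Our zero-free lemma is in the spirit of complete analyticity [18] and of complex cone contractions [19], and it needs no locality assumption. We also use saddlepoint approximation [20], Temme's uniform expansion and inversion technique [21], and analytic continuation along a chain of discs [22].

Section II describes the plug-in estimator and its behavior in high dimension. Section III gives the ensemble estimators and the lower bound, and Section IV gives examples. The proofs are in the appendices. Random quantities are written in bold, $\Phi$ is the standard normal distribution function, and $\mathrm i=\sqrt{-1}$.

## II. The Divergence Functional Plug-in Estimator

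Consider functionals of the form
$$
G(f_1,f_2)=\int g(f_1(x),f_2(x))f_2(x)\,dx .
$$
Our main cases are the entropy $H_2$ and the KL divergence $H_1-H_2$, where $H_i=-\int f_2\ln f_i$. They correspond to $g(t_1,t_2)=-\ln t_2$ and $g(t_1,t_2)=\ln(t_2/t_1)$.

### A. The $k$-nn Plug-in Estimator

Let $\mathbf Y_1,\dots,\mathbf Y_N\sim f_1$ and $\mathbf X_1,\dots,\mathbf X_N\sim f_2$ be independent. Let $\boldsymbol\rho_{1,k}(j)$ be the Euclidean distance from $\mathbf X_j$ to its $k$th nearest neighbor in the first sample. Let $\boldsymbol\rho_{2,k}(j)$ be the corresponding distance among the other points of the second sample. With $M_1=N$, $M_2=N-1$ and $c_d$ the volume of the unit ball, the estimator in [1] is
$$
\hat{\mathbf f}_{i,k}(\mathbf X_j)=\frac{k}{M_ic_d\boldsymbol\rho_{i,k}^d(j)},\qquad
\hat{\mathbf G}_k=\frac1N\sum_{j=1}^Ng\left(\hat{\mathbf f}_{1,k}(\mathbf X_j),\hat{\mathbf f}_{2,k}(\mathbf X_j)\right).
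$$
We write $\hat{\mathbf H}_{i,k}$ for this estimator when $g=-\ln t_i$.

### B. Convergence Rates

**Definition 1 (Weakly Dependent Analytic Class).** Let $0<r\le1$, and let $\Omega\subset\mathbb C$ be the open $r$-neighborhood of $[0,1]$. The class $\mathcal F_d(r,B,\delta)$ consists of the probability densities on $[0,1]^d$ of the form
$$
f(x)=\exp\Big(\sum_{j=1}^da_j(x_j)+V(x)\Big),
$$
where each $a_j$ is holomorphic on $\Omega$, $V$ is holomorphic on $\Omega^d$, all are real at real points, and
$$
\sup_\Omega|a_j'|\le B,\qquad \sup_{\Omega^d}|\partial_jV|\le\delta\qquad(1\le j\le d).
$$

Fix any $r$ and $B$, and an angle $\theta\in(0,\pi/4)$. The constants $\delta_0,d_0$ below, and the generic positive constants $c,C$, depend only on these three parameters unless stated otherwise. We make the following assumptions:

- $(\mathcal B.1)$: $f_1,f_2\in\mathcal F_d(r,B,\delta)$ with $\delta\le\delta_0$.
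- $(\mathcal B.2)$: Both samples are observed after the same unknown rigid motion of $\mathbb R^d$.
- $(\mathcal B.3)$: $d\ge d_0$ and $d\le N\le e^{\sqrt d}$.

The estimators and functionals are invariant under rigid motions, so the proofs take the motion to be the identity. A larger sample can always be reduced to satisfy $\mathcal B.3$.

In this regime, the plug-in estimator detects only the variance to leading order.

**Proposition 2.** Let $f_2(x)=\prod_jp(x_j)$, where $p$ is a fixed density on $[0,1]$ with variance $\sigma^2$. If $d\to\infty$ and $\ln N=o(d)$, then
$$
\max_k\left|\hat{\mathbf H}_{2,k}/d-\tfrac12\ln(4\pi e\sigma^2)\right|\to0
$$
in probability. In particular, every $\hat{\mathbf H}_{2,k}$ exceeds $H_2$ by at least $(\frac12\ln2-o_P(1))d$.

The entropy is nevertheless encoded in the way the bias varies with $k$. Fix $i\in\{1,2\}$. Let $\sqrt d\,e^{q_x(u)}$ be the radius of the ball about $x$ that has probability $u$ under $f_i$, and define
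$$
q(u)=\int q_x(u)f_2(x)\,dx,\qquad Q(v)=q(v^d)-\ln v,\qquad \Gamma_d=\ln(c_dd^{d/2}).
$$
The population counterpart of $\hat{\mathbf H}_{i,k}$ is $dQ(v)+\Gamma_d$ at $v=(k/N)^{1/d}$.

Call a function of a real variable *$\epsilon$-analytic* on a complex domain if there is a holomorphic function on that domain, bounded by $C$, that is within $C\epsilon$ of it at all real points where both are defined.

**Theorem 3 (Bias).** Under $\mathcal B.1$–$\mathcal B.3$, the limit $Q(0):=Q(0+)$ equals $(H_i-\Gamma_d)/d$. There are positive constants $\zeta_0,\eta_1,\eta_2,v_2,A_0$ such that, with $v_1=e^{-\zeta_0^2/16}$, we have $(1+\eta_1)v_1\le1$, $v_2\le v_1^2$, and the following statements hold.

(a) For every $x\in[0,1]^d$, the function $\zeta\mapsto q_x(\Phi(\sqrt d\,\zeta))$ is $e^{-cd}$-analytic on $|\zeta|<\zeta_0$. The same holds with $q$ in place of $q_x$.

(b) For every $v_*\in(0,v_1^2]$, $Q$ is $e^{-cd}$-analytic on $|v-v_*|<\eta_1v_*$.

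(c) $Q$ is $e^{-cd}$-analytic on the sector $0<|v|<v_2$, $|\arg v|<\theta$.

(d) For every $A\ge A_0$, $Q$ is $(e^{-cA^2}+e^{-cd})$-analytic on $|v|<\eta_2/A$.

These domains connect the observable quantiles, near $\zeta=0$, to the target at $v=0$. None of them shrinks as $d$ grows.

We use the neighborhood sizes of the ODin1 estimator in [1]. For $l\in[1,2]$, set $k(l)=\lceil l\sqrt N\rceil$ and $u_l=l/\sqrt N$.

**Theorem 4 (Sampling Error).** Under $\mathcal B.1$–$\mathcal B.3$, for every $l\in[1,2]$,
$$
\mathbb E\left[\left(\hat{\mathbf H}_{i,k(l)}-d\,q(u_l)-\Gamma_d+\ln u_l\right)^2\right]\le Cd^2N^{-1/2}.
$$

### C. Proof Sketches of Theorems 3 and 4

The Laplace transform of the squared distance from $x$ to a sample point is a partition function. We show that it has no zeros in a complex region that does not depend on $d$. Saddlepoint inversion transfers the resulting analyticity to the quantiles.

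Part (d) must also account for the boundary, since at scale $v$ a typical point has about $dv$ coordinates near a face of the cube. We attach to each coordinate a variable that records how the faces truncate its neighborhood, and we apply the zero-free lemma again in these variables. Theorem 4 follows from part (a) and the beta law of the probability content of a $k$-nn ball.

## III. Weighted Ensemble Estimation

For a finite set $\mathcal L\subset[1,2]$, consider
$$
\hat{\mathbf G}_w=w_0+\sum_{l\in\mathcal L}w(l)\hat{\mathbf G}_{k(l)},\qquad\sum_{l\in\mathcal L}w(l)=1.
$$
We obtain the weights by composing Lagrange extrapolation formulas along the domains of Theorem 3. This gives our main result.

**Theorem 5.** Fix $r$, $B$ and $\beta\in(0,1/2)$. There are $\delta_0>0$, $d_0$ and $C$, depending only on these parameters, with the following property. For each $(d,N)$ satisfying $\mathcal B.3$, there are a set $\mathcal L$ with $|\mathcal L|\le\ln N$ and deterministic weights such that, for the entropy and for the KL divergence,
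$$
\sup\ \mathbb E\left[\left(\hat{\mathbf G}_w-G(f_1,f_2)\right)^2\right]\le Cd^2\exp\left(-2\left(\frac{\ln N}{\ln d}\right)^\beta\right).
$$
The supremum is over all densities and rigid motions allowed by $\mathcal B.1$ and $\mathcal B.2$. The weights $w(l)$ are the same for both functionals, and $w_0=0$ for the divergence.

For fixed $\epsilon$, a root MSE of $\epsilon d$ therefore requires only $d^{(\ln(C/\epsilon))^{1/\beta}}$ samples, which is polynomial in $d$. Given $p>3$, choose $\beta>1/(p-1)$. Then $\exp((\ln d)^p)$ samples make the MSE smaller than every power of $1/d$. Once the weights are known, the estimator takes $O(dN^2)$ arithmetic operations.

A faster rate, for more functionals, holds on the torus. Let $\mathcal F_d^{\rm per}(r,B,\delta)$ be the subclass in which the $a_j$ and $V$ extend holomorphically with period one in each variable. Measure distances in the maximum metric on $(\mathbb R/\mathbb Z)^d$, so that $c_d=2^d$, and define
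$$
\tilde{\mathbf f}_i=\prod_{l\in\mathcal L}\hat{\mathbf f}_{i,k(l)}^{\,w(l)},\qquad
\tilde{\mathbf G}_w=\frac1N\sum_{j=1}^Ng\left(\tilde{\mathbf f}_1(\mathbf X_j),\tilde{\mathbf f}_2(\mathbf X_j)\right).
$$
For the entropy and the KL divergence, this is the linear ensemble with $w_0=0$.

**Theorem 6.** Let $f_1,f_2\in\mathcal F_d^{\rm per}(r,B,\delta)$ with $\delta\le\delta_0$, and assume $\mathcal B.3$. There are $\mathcal L$ and $w$, depending only on $d,N,r,B$, such that
$$
\mathbb E\left[\left(\tilde{\mathbf G}_w-G(f_1,f_2)\right)^2\right]\le CC_g^2\,d^2N^{-c/\ln d}
$$
whenever $(s_1,s_2)\mapsto g(e^{s_1},e^{s_2})$ is $C_g$-Lipschitz.

This includes the Bayes error, for which $g=\frac12\min(t_1/t_2,1)$ under equal priors.

### A. Minimax Lower Bound

**Theorem 7.** Fix $r,B,\delta>0$ as in Definition 1. For large $d$ and $d\le N\le e^{\sqrt d}$, every estimator of the entropy or of the KL divergence has worst-case MSE at least
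$$
c\,d^{-2}N^{-C/\ln d}
$$
over $\mathcal F_d^{\rm per}(r,B,\delta)$, and hence over $\mathcal F_d(r,B,\delta)$. The constants depend only on $r$ and $\delta$.

Thus even a root MSE of $d^{-2}$ requires $\exp(c(\ln d)^2)$ samples, whether or not the axes are known. For $0<\delta\le\delta_0$ and $\exp(C(\ln d)^2)\le N\le e^{\sqrt d}$, Theorems 6 and 7 show that the minimax MSE on the periodic class is $N^{-\Theta(1/\ln d)}$, and that a $k$-nn ensemble attains an exponent of this order.

## IV. Examples

Theorem 5 applies to the following families after any rotation:

- products of uniformly analytic positive densities, including the truncated Gaussians used in the experiments of [1];
- truncated Gaussians with mean in the cube whose precision matrices have bounded diagonals and small off-diagonal absolute row sums;
- Markov random fields $V=\sum_EV_E(x_E)$ on an unknown hypergraph, with $\sum_{E\ni j}\sup|\partial_jV_E|\le\delta$ for each $j$;
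- mean-field models $V=d\,\phi(d^{-1}\sum_jx_j)$ with $|\phi'|\le\delta$ on $\Omega$.

Since $\delta_0$ does not depend on $d$, the interaction $V$ may vary by an amount of order $d$. The proof of Lemma 8 also shows that the class is closed under marginalization. The mutual information between two halves of the coordinates can therefore be estimated from three entropies.

## V. Conclusion

Under weak dependence, $k$-nn ensembles estimate entropy and KL divergence with quasi-polynomial sample size and running time. Polynomial dependence on both the dimension and the inverse error is impossible for any estimator. Our constants are not optimized, and we make no claim about performance at moderate $d$. For Euclidean neighbors, a gap remains between the power $\beta<1/2$ in Theorem 5 and the power $1$ in Theorem 7. The case of strong dependence is also open.

## Appendix A: The Zero-Free Condition

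Let $K$ be a convex set of diameter at most one in a separable complex Banach space. Let $K_r$ be its open $r$-neighborhood, where $0<r\le1$. We write $\lambda(h)=\int h\,d\lambda$. A complex measure $\lambda$ on $K_{r/2}$ with $\lambda(1)=1$ is called *$\epsilon$-positive* if some probability measure $\nu$ on $K$ satisfies
$$
|\lambda(h)-\nu(h)|\le\epsilon\sup_{K_{r/2}}|h|
$$
for all bounded holomorphic $h$ on $K_r$.

**Lemma 8.** There is $\epsilon_0=\epsilon_0(r)>0$ with the following property. Let $\lambda=\lambda_1\otimes\dots\otimes\lambda_d$, where each factor is $\epsilon_0$-positive. Let $V$ be holomorphic on $K_r^d$ with $\|\partial_jV\|\le\epsilon_0$ for all $j$. Then $\lambda(e^V)\ne0$, and every bounded holomorphic $h$ on $K_r^d$ satisfies
$$
\left|\frac{\lambda(he^V)}{\lambda(e^V)}\right|\le\sup|h|. \tag{1}
$$
Consequently $\int_0^1\lambda(Ve^{sV})/\lambda(e^{sV})\,ds$ is a logarithm of $\lambda(e^V)$ of modulus at most $\sup|V|$.

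We always use this logarithm. It is holomorphic in any parameter in which the integrals defining it are holomorphic.

*Proof.* First consider one variable. Let $u$ be bounded and holomorphic on $K_r$ with $\operatorname{Re}u\ge0$. Carathéodory's inequality on discs of radius $r/2$ gives $\|Du\|\le(4/r)\operatorname{Re}u$ on $K_{r/2}$. Gronwall's inequality along segments, which have length at most two, then gives
$$
|u(a)-u(b)|\le e^{8/r}\operatorname{Re}u(b),\qquad a,b\in K_{r/2}. \tag{2}
$$
Suppose that $\mu$ is $e^{-8/r}$-positive, with comparison measure $\nu$. Apply the definition to $u-u(b)$ for $b\in K$. By (2),
$$
\operatorname{Re}\mu(u)\ge\nu(\operatorname{Re}u)-\operatorname{Re}u(b).
$$
Averaging over $b\sim\nu$ shows that $\operatorname{Re}\mu(u)\ge0$. Taking $u=\sup|h|-e^{\mathrm i\alpha}h$ for all real $\alpha$ yields
$$
|\mu(h)|\le\sup_{K_r}|h|. \tag{3}
$$
The constant in (3) is exactly one, so the inequality can be used $d$ times without loss.

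Now fix $a\in K$ and $z'\in K_r^{d-1}$, and put $W=V(\cdot,z')-V(a,z')$. Since $|W|\le3\epsilon_0$, we have $\lambda_1(e^W)=1+O(\epsilon_0)$. The measure $\mu_{z'}=e^W\lambda_1/\lambda_1(e^W)$ is $O(\epsilon_0)$-positive, with absolute implied constants. Choose $\epsilon_0$ so that (3) applies to it, and define
$$
V_1(z')=V(a,z')+\ln\lambda_1(e^W),\qquad h_1(z')=\mu_{z'}(h(\cdot,z')).
$$
These functions are holomorphic on $K_r^{d-1}$. Integrating out the first variable turns $e^V$ into $e^{V_1}$ and $he^V$ into $h_1e^{V_1}$. Moreover, $\partial_jV_1=\mu_{z'}(\partial_jV)$ for $j\ge2$. By (3), $\|\partial_jV_1\|\le\sup\|\partial_jV\|$ and $|h_1|\le\sup|h|$. Induction on $d$ proves nonvanishing and (1). The last assertion follows by applying these facts to $sV$. ∎

## Appendix B: Proof of Theorem 3 (Bias)

Write $f=f_i$. Moving constants between the terms of $\ln f$, we may assume that $V(0)=0$ and that all the $a_j(0)$ are equal. Since $\int f=1$, this gives
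$$
|a_j|\le C,\qquad |V|\le2\delta d,\qquad|\ln f|\le Cd
$$
on the complex domains.

We decrease $\delta_0$ and increase $d_0$ finitely many times below. The classes are nested in $\delta$, so constants already chosen remain valid. All bounds are uniform in $x\in[0,1]^d$.

### A. The Laplace Transform

Let $\mathbf S=\|x-\mathbf Y\|^2/d$ with $\mathbf Y\sim f$, so that $e^{2q_x(u)}$ is the $u$-quantile of $\mathbf S$. Define
$$
Z(t)=\mathbb Ee^{-dt\mathbf S},\qquad Z_j(t)=\int_0^1e^{-t(y-x_j)^2+a_j(y)}dy.
$$
When $Z_j(t)\neq0$, let $\lambda_{j,t}$ be the measure on $[0,1]$ whose density is the last integrand divided by $Z_j(t)$. With $\lambda_t=\bigotimes_j\lambda_{j,t}$,
$$
Z(t)=\lambda_t(e^V)\prod_jZ_j(t). \tag{4}
$$

**Lemma 9.** There is $\eta_0>0$ such that $Z=e^{d\kappa_x}$ on
$$
D=\{t:|t-t_0|<\eta_0(1+t_0)\text{ for some }t_0\ge0\},
$$
where $\kappa_x$ is holomorphic and real at real points. Moreover:

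(i) On $D$, $|\kappa_x(t)+\frac12\ln(1+t)|\le C$. For $t\ge0$, $-\kappa_x'(t)\ge c/(1+t)$ and $\kappa_x''(t)\ge c/(1+t)^2$.

(ii) For each $s_0>0$, with $\delta_0,c,C$ allowed to depend on $s_0$,
$$
\int_{|s|\ge s_0}|Z(t+\mathrm i(1+t)s)|\,ds\le Ce^{-cd}Z(t),\qquad t\ge-\tfrac12.
$$

*Proof.* For real $t_0\ge-1/2$ we have $Z_j(t_0)\asymp(1+t_0)^{-1/2}$. Under $\lambda_{j,t_0}$, the variable $\mathbf W=\sqrt{1+t_0}\,(y-x_j)$ has density at most $Ce^{-w^2}$. Its density is at least $c$ on one of $[0,1/3]$ and $[-1/3,0]$.

Thus for $t=t_0+(1+t_0)\eta$ with $|\eta|$ small,
$$
Z_j(t)/Z_j(t_0)=\mathbb Ee^{-\eta\mathbf W^2}=1+O(|\eta|),
$$
and $\lambda_{j,t}-\lambda_{j,t_0}$ has total variation $O(|\eta|)$. Lemma 8 and (4) give
$$
\kappa_x=\frac1d\sum_j\ln Z_j+\psi,\qquad|\psi|\le2\delta\quad\text{on }D.
$$
Both $\mathbb E\mathbf W^2$ and $\operatorname{Var}(\mathbf W^2)$ are at least $c$. Part (i) follows from Cauchy's estimates for $\psi$ when $\delta$ is small.

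For (ii), take $t_0=t$ and $\mu_j=e^{-\mathrm is\mathbf W^2}\lambda_{j,t}$. We claim that, if $|s|\ge s_0$ and $h$ is holomorphic with $|h|\le1$ on $\Omega$, then
$$
|\mu_j(h)|\le\min(1-c,\ C|s|^{-1/2}). \tag{5}
$$
The second bound is van der Corput's lemma [23, Ch. VIII]: on any interval, $|\int e^{-\mathrm isw^2}F(w)dw|$ is at most $C|s|^{-1/2}$ times the sum of the supremum and the total variation of $F$. Both are bounded for the product of $h$ and the density of $\mathbf W$.

For the first bound, the density of $\mathbf W^2$ is bounded below on $(0,1/9)$, so $|\mu_j(1)|\le1-c'$. Write $\max_{[0,1]}|h|=1-\epsilon$, and rotate $h$ so that $h(b)=1-\epsilon$ at a maximizing point $b$. Applying (2) to $1-h$ gives $|h-h(b)|\le C\epsilon$ on $[0,1]$. Hence $|\mu_j(h)|\le\min(1-\epsilon,\,1-c'+C\epsilon)$, which proves (5).

Apply (5) to $e^V$ in each variable, and use $\lambda_t(e^V)\ge e^{-2\delta d}$. This gives
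$$
|Z(t+\mathrm i(1+t)s)|\le Z(t)\left(e^{4\delta}\min(1-c,\ C|s|^{-1/2})\right)^d.
$$
Four of the $d$ factors ensure integrability in $s$. The others give $e^{-cd}$ for small $\delta$. ∎

For any function $\kappa$, write $J_\kappa(t)=\kappa(t)-t\kappa'(t)$. Note that $J_\kappa'(t)=-t\kappa''(t)$.

### B. Central Quantiles: Part (a)

Let $\kappa=\kappa_x$. For small real $t$, Fourier inversion shows that the density of $\mathbf S$ at $\sigma=-\kappa'(t)$ is
$$
\frac d{2\pi}\int_{\mathbb R}e^{d(t+\mathrm is)\sigma}Z(t+\mathrm is)\,ds
=\frac d{2\pi}e^{dJ_\kappa(t)}\int_{-s_0}^{s_0}e^{d[\kappa(t+\mathrm is)-\kappa(t)-\mathrm is\kappa'(t)]}ds+O(e^{-cd}).
$$
Here we used Lemma 9(ii) and $J_\kappa(t)\le0$. Fix $s_0$ so small that the expression in square brackets has real part at most $-cs^2$ for all complex $t$ in a fixed disc about zero. The last integral is then holomorphic and $O(d^{-1/2})$ on that disc.

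Since $J_\kappa(t)=-\kappa''(0)t^2/2+O(t^3)$, the variable
$$
z=-t\sqrt{-2J_\kappa(t)/t^2}
$$
is a conformal coordinate on a fixed disc $|z|<2z_0$. We may assume that $\sigma=\sigma(z)$ has bounded derivative and real part at least $c$ there, and that it increases along the real axis. Put $F(z)=\Pr(\mathbf S\le\sigma(z))$ and $\varphi_d(z)=\sqrt{d/2\pi}\,e^{-dz^2/2}$. We have shown that, for real $z$,
$$
F'(z)=\varphi_d(z)b_0(z)+O(e^{-cd}),
$$
where $b_0$ is holomorphic on the disc, bounded by $C$, and real at real points.

Define recursively
$$
R_j(z)=\frac{b_j(0)-b_j(z)}z,\qquad b_{j+1}=-\frac{R_j'}d.
$$
Then $(\varphi_dR_j/d)'=\varphi_d\,(b_j-b_j(0)-b_{j+1})$. Take $n=\lfloor z_0^2d/4\rfloor$ steps, reducing the radius by $z_0/n$ at each step. The maximum principle and Cauchy's estimate give, in supremum norm,
$$
\|R_j\|\le\frac2{z_0}\|b_j\|,\qquad\|b_{j+1}\|\le\frac{2n}{z_0^2d}\|b_j\|\le\frac12\|b_j\|.
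$$
Thus $R=\sum_{j<n}R_j$ is bounded on $|z|<z_0$ by a constant $M\ge1$, and $\|b_n\|\le Ce^{-cd}$.

Chernoff's bound shows that $F(-z_0/2)$ and $1-F(z_0/2)$ are at most $e^{-dz_0^2/8}$. Integrating $F'$ over $[-z_0/2,z_0/2]$ therefore gives $\sum_{j<n}b_j(0)=1+O(e^{-cd})$. Integrating up to a point $z$ of this interval gives, for some $c'>0$,
$$
F(z)=\Phi(\sqrt d\,z)+\varphi_d(z)R(z)/d+O(e^{-c'd}). \tag{6}
$$

Put $z=\zeta+y/d$. The first two terms of (6) sum to $\Phi(\sqrt d\,\zeta)$ exactly when
$$
\int_0^ye^{-\zeta u-u^2/(2d)}du+e^{-\zeta y-y^2/(2d)}R(\zeta+y/d)=0.
$$
For $|\zeta|<2\zeta_0$, with $\zeta_0$ small and $d$ large, the left side differs from $y$ by at most $2M$ on $|y|=4M$. By Rouché's theorem it has a unique zero $y(\zeta)$ inside that circle. This zero is holomorphic in $\zeta$ and real for real $\zeta$. Set $z(\zeta)=\zeta+y(\zeta)/d$.

Decrease $\zeta_0$ so that $\varphi_d\ge e^{-c'd/2}$ on $[-2\zeta_0,2\zeta_0]$. For real $|\zeta|<\zeta_0$ and $\Delta=Ce^{-c'd/2}$, (6) gives
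$$
F(z(\zeta-\Delta))<\Phi(\sqrt d\,\zeta)<F(z(\zeta+\Delta)).
$$
Hence $q_x(\Phi(\sqrt d\,\zeta))=\frac12\ln\sigma(z(\zeta))+O(\Delta)$. This proves (a) for $q_x$, and integration over $x$ proves it for $q$.

### C. Tail Quantiles: Parts (b) and (c)

We express the tail quantiles through a single holomorphic functional of the rescaled transform. Let $I=[\tau_-,\tau_+]\subset(0,\infty)$ and
$$
U=\{\tau:\tau_-/2<|\tau|<2\tau_+,\ |\arg\tau|<\alpha\},
$$
where $\alpha\le\min(\eta_0/2,\pi/4-\theta)$ is small. Let $\mathcal K$ be the union of two families of functions on $U$. The first consists of
$$
\kappa_{x,v}(\tau)=\kappa_x(\tau/v^2)-\ln v=\frac1d\ln\int_{x+vu\in[0,1]^d}e^{-\tau\|u\|^2}f(x+vu)\,du,\qquad0<v\le v_1. \tag{7}
$$
The second consists of
$$
\frac1d\sum_j\Big[a_j(y_j)+\ln\int_{\mathbb R}e^{-\tau u^2}\omega_j(u)\,du\Big], \tag{8}
$$
where $y_j\in[0,1]$, $0\le\omega_j\le1$, and $\omega_j(u)+\omega_j(-u)\ge1$ for $|u|\le(2/\tau_-)^{1/2}$.

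We claim that, for small $\tau_-$ and large $\tau_+$, every $\kappa\in\mathcal K$ satisfies
$$
\sup_U|\kappa|\le C,\qquad \min_I(-\kappa')\ge c,\qquad\min_I\kappa''\ge c,\qquad J_\kappa(\tau_-)\ge c,\qquad J_\kappa(\tau_+)\le-c. \tag{9}
$$

For (7), Lemma 9(i) gives the first three bounds. It also gives
$$
J_\kappa(\tau)=-\tfrac12\ln(v^2+\tau)+O(1),\qquad J_\kappa(\tau)\ge-C\tau^2/v^4-\ln v_1,
$$
with constants independent of $\tau_\pm$. The first relation handles $\tau_+$. It also handles $\tau_-$ when $v$ is below a small constant, and the second relation handles the remaining $v$.

For (8), each integral lies between $\frac12\tau^{-1/2}$ and $\sqrt\pi\,\tau^{-1/2}$ for real $\tau\ge\tau_-/2$. Under the normalized integrand, $\sqrt\tau\,u$ therefore has density at most $2e^{-w^2}$. This gives the derivative bounds and $J_\kappa(\tau)=-\frac12\ln\tau+O(1)$, with the last constant independent of $\tau_\pm$. For $\tau\in U$, each integral differs from its value at $|\tau|$ by $O(\alpha|\tau|^{-1/2})$, so its real part is at least $c$. This proves (9).

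Let $\mathcal K^+$ be the $\eta_3$-neighborhood of $\mathcal K$ in the space $H^\infty(U)$ of bounded holomorphic functions. For $\kappa\in\mathcal K^+$, and $\tau$ in a thin convex neighborhood of $I$, define
$$
\mathcal J_\kappa(\tau)=J_\kappa(\tau)+\frac1d\ln\left(\frac1{2\pi}\int_{-s_1}^{s_1}e^{d[\kappa(\tau+\mathrm i\tau s)-\kappa(\tau)-\mathrm i\tau s\kappa'(\tau)]}\frac{ds}{1+\mathrm is}\right).
$$
The expression in square brackets is $-\tau^2\kappa''(\tau)s^2/2+O(|s|^3)$. By (9), its real part is at most $-cs^2$ once the neighborhood of $I$, $s_1$ and $\eta_3$ are small. Laplace's method shows that the argument of the logarithm is
$$
\left(2\pi d\,\tau^2\kappa''(\tau)\right)^{-1/2}\left(1+O(d^{-1/2})\right).
$$
Thus $\mathcal J_\kappa(\tau)$ is holomorphic in $(\kappa,\tau)$ and equals $J_\kappa(\tau)+O(d^{-1}\ln d)$.

On a smaller convex neighborhood of $I$, its derivative has real part at most $-c$, so it is injective. For small $\eta_3$ it has a zero $\tau(\kappa)$ there, by Rouché's theorem and comparison with $J_{\kappa^0}$ for a nearby $\kappa^0\in\mathcal K$. By the implicit function theorem,
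$$
\Sigma(\kappa)=\tfrac12\ln\left(-\kappa'(\tau(\kappa))\right)
$$
is holomorphic on $\mathcal K^+$, and it is bounded by $C$.

Now take $\kappa=\kappa_{x,v}$, $\tau\in I$ and $t=\tau/v^2\ge\tau_-$. Use the inversion formula
$$
\Pr(\mathbf S\le\sigma)=\frac1{2\pi\mathrm i}\int_{t-\mathrm i\infty}^{t+\mathrm i\infty}e^{dz\sigma}Z(z)\frac{dz}z
$$
at $\sigma=-v^2\kappa'(\tau)$, with $z=t(1+\mathrm is)$. By Lemma 9(ii), restricting to $|s|\le s_1$ causes a relative error $O(e^{-cd})$. Therefore
$$
\frac1d\ln\Pr\left(\mathbf S\le-v^2\kappa'(\tau)\right)-\ln v=\mathcal J_\kappa(\tau)+O(e^{-cd}).
$$
By (9) and $\mathcal J_\kappa'\le-c$, the left side vanishes within $O(e^{-cd})$ of $\tau(\kappa)$. We conclude that
$$
q_x(v^d)-\ln v=\Sigma(\kappa_{x,v})+O(e^{-cd}),\qquad0<v\le v_1. \tag{10}
$$
In particular, the left side of (10) is bounded. For interior $x$ it tends to $-(\ln f(x)+\Gamma_d)/d$ as $v\to0$. Dominated convergence gives the stated value of $Q(0)$.

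*Part (b).* By Lemma 9(i), the map $v\mapsto\kappa_{x,v}\in H^\infty(U)$ is bounded and holomorphic for $0<|v|<1$ and $|\arg v|<\eta_0/4$. By Cauchy's estimate it takes values in $\mathcal K^+$ on $|v-v_*|<\eta_1v_*$, if $\eta_1$ is small. Integrating (10) over $x$ proves (b).

*Part (c).* Let $v$ be small with $|\arg v|<\theta$, and let $t=\tau/v^2$ with $\tau\in U$. Then $\operatorname{Re}t\asymp|t|\asymp|v|^{-2}$. Replacing $a_j(y)$ by $a_j(x_j)$ gives $Z_j(t)=v\sqrt{\pi/\tau}\,e^{a_j(x_j)}E_j$, where
$$
E_j=1-\tfrac12\operatorname{erfc}(x_j\sqrt t)-\tfrac12\operatorname{erfc}((1-x_j)\sqrt t)+O(|v|).
$$
For $\operatorname{Re}z\ge0$ we have $|\operatorname{erfc}z|\le e^{-\operatorname{Re}z^2}$. Hence $|E_j-1|\le3/4$ for small $|v|$. For each fixed $\eta>0$, we also have $E_j\to1$ as $v\to0$, uniformly over $x_j\in[\eta,1-\eta]$.

Furthermore, $|\lambda_{j,t}(h)-h(x_j)|\le C|v|\sup_{[0,1]}|h'|$. So $\lambda_{j,t}$ is $O(|v|)$-positive, and Lemma 8 applies in (4). It continues $\kappa_{x,v}$ holomorphically to the sector, with
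$$
\Big|\kappa_{x,v}(\tau)-\frac1d\sum_ja_j(x_j)-\frac12\ln\frac\pi\tau\Big|\le\frac1d\sum_j|\ln E_j|+2\delta. \tag{11}
$$
The function subtracted on the left is (8) with $\omega_j\equiv1$.

Let $\mathcal G$ be the set of $x$ with at most $\eta'd$ coordinates outside $[\eta,1-\eta]$. First choose $\eta'$ small relative to $\eta_3$. Then choose $\eta$ so small that
$$
\int_{\mathcal G^c}f_2\le e^{Cd}2^d(2\eta)^{\eta'd}\le e^{-d}.
$$
For small $v_2$ and $\delta$, the right side of (11) is below $\eta_3/2$ for all $x\in\mathcal G$ and $|v|<v_2$. By (10), $\int_{\mathcal G}\Sigma(\kappa_{x,v})f_2(x)dx$ is the holomorphic function required in (c).

### D. Points Near the Boundary: Part (d)

Let $A\ge A_0\ge(2/\tau_-)^{1/2}$. The constants below do not depend on $A$. Let $\mu$ be the probability measure on $\mathbb R$ with density proportional to $e^{-\tau_-u^2/4}$. Equip $\mathbb C\times L^1([-A,A],\mu)$ with the maximum of the two norms. The set
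$$
K=\{(y,\omega):y\in[0,1],\ 0\le\omega\le1,\ \omega(u)+\omega(-u)\ge1\}
$$
is convex and has diameter at most one. For $p=(y_j,\omega_j)_{j\le d}\in K_{r_1}^d$ and complex $v$ with $A|v|<r_1$, define
$$
\tilde\kappa_{p,v}(\tau)=\frac1d\ln\int_{[-A,A]^d}e^{-\tau\|u\|^2}f(y+vu)\prod_j\omega_j(u_j)\,du,
$$
using the holomorphic extension of $f$.

To justify this definition, choose $(y_j^0,\omega_j^0)\in K$ within $r_1$ of $(y_j,\omega_j)$. Since $\operatorname{Re}\tau\ge\tau_-/4$ on $U$, the measure $e^{-\tau u^2+a_j(y_j+vu)}\omega_j(u)du$ has total variation at most $C$. Its mass is within $Cr_1$ of $e^{a_j(y_j^0)}\int e^{-\tau u^2}\omega_j^0(u)du$, whose real part is at least $c$. Its image under $u\mapsto y_j+vu$ lies within $2r_1$ of $y_j^0$. After normalization, that image is therefore $O(r_1)$-positive relative to $[0,1]$.

For small $r_1$, Lemma 8 shows that $\tilde\kappa_{p,v}$ is holomorphic in $(p,v)$ and lies within $Cr_1+2\delta$ of a function of the form (8). Fix $r_1$, and decrease $\delta_0$, so that this distance is below $\eta_3/2$. Then $\Sigma(\tilde\kappa_{p,v})$ is holomorphic and bounded by $C$.

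For $x\in[0,1]^d$ and real $0<v<r_1/A$, let $p(x,v)$ have components $y_j=x_j$ and $\omega_j(u)=1\{x_j+vu\in[0,1]\}$. Multiply the part $|u_j|>A$ of each one-dimensional factor in (7) by a complex number $z$. For $|z|\le e^{\tau_-A^2/8}$, each such part has total variation at most $Ce^{-\tau_-A^2/8}$. If $A_0$ is large, the preceding argument still applies and yields a bounded holomorphic function of $z$ with values in $H^\infty(U)$. Its values at $z=0$ and $z=1$ are $\tilde\kappa_{p(x,v),v}$ and $\kappa_{x,v}$. By Schwarz's lemma, they differ by $O(e^{-cA^2})$. Cauchy's estimate for $\Sigma$ and (10) now give
$$
Q(v)=\int\Sigma(\tilde\kappa_{p(x,v),v})f_2(x)\,dx+O(e^{-cA^2}+e^{-cd}). \tag{12}
$$

It remains to continue this integral to complex $v$. Parametrize each coordinate of $x$ by $s\in[0,3]$, using the piecewise linear path $x_v(s)$ whose values at $s=0,1,2,3$ are
$$
0,\qquad Av,\qquad1-Av,\qquad1.
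$$
The corresponding function $\omega_s$ is the indicator of $[-A\min(s,1),\,A\min(3-s,1)]$. It does not depend on $v$.

Write $\ln f_2=\sum_ja_j^{(2)}+V^{(2)}$. Let $\nu_{j,v}$ be the image of the measure
$$
\frac{e^{a_j^{(2)}(x_v(s))}\,x_v'(s)\,ds}{\int_0^1e^{a_j^{(2)}(y)}dy}
$$
under $s\mapsto(x_v(s),\omega_s)$, and let $\nu_v=\bigotimes_j\nu_{j,v}$. The integral in (12) equals
$$
\frac{\nu_v\left(\Sigma(\tilde\kappa_{\cdot,v})\,e^{V^{(2)}}\right)}{\nu_v\left(e^{V^{(2)}}\right)}. \tag{13}
$$
These definitions make sense for complex $v$, and the numerator and denominator are holomorphic in $v$.

Each $\nu_{j,v}$ has mass one by Cauchy's theorem, and $\nu_{j,0}$ is a probability measure on $K$. Since $|x_v-x_0|+|x_v'-x_0'|\le3A|v|$, the measure $\nu_{j,v}$ is $O(A|v|)$-positive relative to $K$ and $r_1$. Take $\delta_0\le\epsilon_0(r_1)$ and $\eta_2$ small. Lemma 8 shows that (13) is holomorphic and bounded by $C$ on $|v|<\eta_2/A$. This proves (d). ∎

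## Appendix C: Proof of Theorem 4 (Sampling Error)

Write $k=k(l)$. Conditionally on $\mathbf X_j=x$, we have $\ln(\boldsymbol\rho_{i,k}(j)/\sqrt d)=q_x(\mathbf T)$, where $\mathbf T$ is the $k$th smallest of $M_i$ independent uniform variables. The formulas for the mean and variance of the logarithm of a beta variable give
$$
\mathbb E\ln^2(\mathbf T/u_l)\le C/k\le CN^{-1/2}. \tag{14}
$$

The cube has diameter $\sqrt d$, while $f_i\le e^{Cd}$ and $\Gamma_d=O(d)$. It follows that
$$
-C+d^{-1}\ln u\le q_x(u)\le0.
$$
In particular, $q_x(u_l)$ is bounded.

On $[u_l/2,2u_l]$, the function $\zeta(u)=\Phi^{-1}(u)/\sqrt d$ is $O(d^{-1/4})$ by $\mathcal B.3$, and its derivative with respect to $\ln u$ is bounded. Using Theorem 3(a) on this interval and the preceding bound outside it, we obtain
$$
|q_x(u)-q_x(u_l)|\le C|\ln(u/u_l)|+Ce^{-cd}\qquad(0<u<1).
$$
By (14) and Minkowski's inequality, the average over $j$ of $\ln(\boldsymbol\rho_{i,k}(j)/\sqrt d)$ is within $CN^{-1/4}$ in $L^2$ of $N^{-1}\sum_jq_{\mathbf X_j}(u_l)$. The latter is an average of bounded i.i.d. variables with mean $q(u_l)$. Finally, $\ln(M_i/k)=-\ln u_l+O(N^{-1/2})$. ∎

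## Appendix D: Proofs of Theorems 5 and 6 (Ensembles)

**Lemma 10.** Let $h$ be holomorphic on the unit disc with $|h|\le M$. Let $|z|\le1-\xi$, where $0<\xi\le1$. Let $z_0,\dots,z_n$ be equally spaced nodes spanning an interval of length $\ell$ in $[-\xi/4,\xi/4]$. Their Lagrange polynomials $P_j$ satisfy
$$
\sum_jP_j(z)=1,\qquad\sum_j|P_j(z)|\le(2e/\ell)^n,\qquad\Big|h(z)-\sum_jP_j(z)h(z_j)\Big|\le\frac M\xi e^{-n\xi/2}.
$$

*Proof.* Interpolation reproduces constants. The second bound follows from $|P_j(z)|\le(n/\ell)^n/(j!(n-j)!)$. By Hermite's formula, the interpolation error is
$$
\frac1{2\pi\mathrm i}\oint\frac{h(t)}{t-z}\prod_j\frac{z-z_j}{t-z_j}\,dt.
$$
Let the contour tend to the unit circle. There each factor of the product has modulus at most $(1-3\xi/4)/(1-\xi/4)\le1-\xi/2$. ∎

### A. Proof of Theorem 5

Choose $\theta<\pi/4$ so that $a=\pi/(2\theta)$ satisfies $1+a/2<1/\beta$. Put $m=(\ln N/\ln d)^\beta$. If $m$ is bounded by a constant, a single plug-in estimator suffices, since its root MSE is $O(d)$ by Theorem 4. We may therefore assume that $m$ is large.

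Start with the single value $Q(0)$. At each step, use Lemma 10 on a suitably rescaled disc to replace every value in the current linear combination by a combination of values at new nodes. If the current coefficients have $\ell_1$ norm at most $\Lambda$, take
$$
n=\left\lceil2\xi^{-1}\left(m+\ln(\Lambda/\xi)\right)\right\rceil.
$$
The new coefficients have norm at most $\Lambda'=\Lambda(2e/\ell)^n$. On a domain where the function is $\epsilon$-analytic, the step adds an error of at most $Ce^{-m}+C\Lambda'\epsilon$.

1. *Leaving the origin.* Use Theorem 3(d) with $\xi=1$ and nodes spanning $[\eta_2/(8A),\eta_2/(4A)]$. Then $\Lambda'\le e^{Cm}$, with $C$ independent of $A$. Take $A$ to be a large multiple of $\sqrt m$, so that $\Lambda'e^{-cA^2}\le e^{-m}$.

2. *Crossing the sector.* In the coordinate $z=2(v/v_2)^a-1$, the unit disc corresponds to a subset of the sector in Theorem 3(c). The current nodes satisfy $|z|\le1-\xi$ with $\xi\asymp m^{-a/2}$. Choose new nodes spanning $0\le z\le\xi/4$. They lie in $v_2/2\le v<v_2$, and $\ln\Lambda'\le Cm^{1+a/2}\ln m$.

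3. *Approaching the center.* Replace each node $v_*<v_1^2$ by nodes spanning $[(1+\eta_1/8)v_*,(1+\eta_1/4)v_*]$, using Theorem 3(b) with $\xi=1$. After a bounded number of rounds, all nodes lie in $[v_1^2,v_1]$. Each round multiplies $m+\ln\Lambda$ by at most a constant.

4. *Reaching the observations.* Write $Q(v)=q(v^d)-\ln v$ at the current nodes, and collect the logarithmic terms in a known constant $b$. Since $\Phi(-\sqrt d\,\zeta_0/2)\le v_1^{2d}$ and $v_1^d\le1/2$, the coordinate $\zeta=\Phi^{-1}(v^d)/\sqrt d$ of each node satisfies $|\zeta|\le\zeta_0/2$. By the Mills ratio bounds, the values $\Phi^{-1}(u_l)/\sqrt d$ for $l\in[1,2]$ fill an interval of length at least $c(d\ln N)^{-1/2}\ge1/d$, within $O(d^{-1/4})$ of zero. Use Theorem 3(a) with $\xi=1/2$ and one common set of nodes spanning this interval. These nodes define $\mathcal L$.

The resulting coefficients $w(l)$ sum to one and do not depend on the densities. Because $m$ is large and $1+a/2<1/\beta$, the final norm bound satisfies
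$$
\ln\Lambda\le Cm^{1+a/2}\ln m\,\ln d\le\tfrac18\ln N.
$$
The same calculation gives $|\mathcal L|\le\ln N$. By $\mathcal B.3$, the errors of size $\Lambda e^{-cd}$ are $O(e^{-m})$. Hence
$$
\Big|Q(0)-b-\sum_lw(l)q(u_l)\Big|\le Ce^{-m}.
$$

Set $w_0=db+\sum_lw(l)\ln u_l$. Theorem 4 and the identity $H_i=dQ(0)+\Gamma_d$ give, for $i=1,2$,
$$
\Big\|w_0+\sum_lw(l)\hat{\mathbf H}_{i,k(l)}-H_i\Big\|_{L^2}\le Cd\left(e^{-m}+N^{1/8}N^{-1/4}\right)\le Cde^{-m}.
$$
The case $i=2$ is the entropy bound. Subtracting the two cases cancels $w_0$ and gives the divergence bound. ∎

### B. Proof of Theorem 6

For $0\le s\le1$, the ball of radius $s/2$ about $x$ has volume $s^d$. Its probability under $f=f_i$ is $\Psi_x(s)^d$, where
$$
\Psi_x(s)=se^{\psi_x(s)},\qquad\psi_x(s)=\frac1d\ln\int_{[-1/2,1/2]^d}f(x+su)\,du.
$$
Put $A_j(s)=\int_{-1/2}^{1/2}e^{a_j(x_j+su)}du$. For complex $s$ within a small distance $\eta$ of $[0,1]$, the normalized one-dimensional factors are $O(\eta)$-positive relative to the intervals $x_j+[-1/2,1/2]$. By Lemma 8, $\psi_x$ is bounded and holomorphic on a fixed neighborhood of $[0,1]$, and it is within $2\delta$ of $d^{-1}\sum_j\ln A_j$ there.

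For real $s\in[0,1]$,
$$
1+\frac{sA_j'(s)}{A_j(s)}=\frac{e^{a_j(x_j+s/2)}+e^{a_j(x_j-s/2)}}{2A_j(s)}\ge c.
$$
Thus $\Psi_x'\ge c$ on $[0,1]$ for small $\delta$. Since $\Psi_x$ maps $[0,1]$ onto itself, it has a holomorphic inverse on a fixed neighborhood of that interval. The function $h_x=\psi_x\circ\Psi_x^{-1}$ is therefore bounded and holomorphic there, and $h_x(0)=d^{-1}\ln f(x)$.

With $\mathbf T$ as in Appendix C,
$$
d^{-1}\ln\hat{\mathbf f}_{i,k(l)}(x)=h_x(\mathbf T^{1/d})-d^{-1}\ln\left(M_i\mathbf T/k(l)\right).
$$
By (14), this is within $CN^{-1/4}$ in $L^2$ of $h_x(u_l^{1/d})$. The points $u_l^{1/d}$ fill an interval of length at least $1/(2d)$, within $O(d^{-1/2})$ of one.

A bounded number of extrapolation steps on discs of fixed radius leads from zero to a neighborhood of one. A final step, on a disc centered at one, reaches the observed interval. For any $m\ge1$, this produces weights independent of $x$ and $f$, with error $Ce^{-m}$ and $\ell_1$ norm at most $d^{Cm}$.

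Take $m=c\ln N/\ln d$, with $c$ so small that the norm is at most $N^{1/8}$. If this value is below one, use a single estimator. Uniformly in $x$,
$$
\left\|\ln\tilde{\mathbf f}_i(x)-\ln f_i(x)\right\|_{L^2}\le CdN^{-c/\ln d}.
$$
The Lipschitz condition and Minkowski's inequality now compare $\tilde{\mathbf G}_w$ with $N^{-1}\sum_jg(f_1(\mathbf X_j),f_2(\mathbf X_j))$. This average has mean $G$ and variance at most $CC_g^2d^2/N$. ∎

## Appendix E: Proofs of Proposition 2 and Theorem 7 (Lower Bounds)

### A. Proof of Proposition 2

By Hoeffding's inequality and a union bound, all squared pairwise distances lie within $\epsilon d$ of $2\sigma^2d$ with probability at least $1-N^2e^{-2\epsilon^2d}$. Also, $\ln(M_2/k)=o(d)$ uniformly in $k$, and Stirling's formula gives $\Gamma_d/d\to\frac12\ln(2\pi e)$. This proves the limit. The last assertion follows from the Gaussian maximum entropy bound $H_2\le\frac d2\ln(2\pi e\sigma^2)$. ∎

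### B. Proof of Theorem 7

We combine the random perturbation method of [11] with a bound on random polynomials of Kahane–Salem–Zygmund type [24]. Let $m=\lceil6\ln N/\ln d\rceil$ and $n=\binom dm$. For large $d$ we have $m\le d^{2/3}$, so $n\ge(d/m)^m\ge N^2$.

For signs $\sigma=(\sigma_E)$ indexed by the $m$-element subsets of $\{1,\dots,d\}$, define
$$
P_\sigma(z)=n^{-1/2}\sum_{|E|=m}\sigma_E\prod_{j\in E}\chi(z_j),\qquad\chi(z)=\sqrt2\cos2\pi z.
$$
The products in this sum are orthonormal on the cube and have mean zero.

Let $R$ bound $|\chi|$ on the strip $|\operatorname{Im}z|\le2r$. The function $P_\sigma$ is affine in each $\chi(z_j)$. Its modulus on the product of these strips is therefore at most its largest modulus over the $4^d$ substitutions $\chi(z_j)=\pm R\pm\mathrm iR$. For independent uniform signs, Hoeffding's inequality and a union bound show that
$$
\sup|P_\sigma|\le4\sqrt d\,(\sqrt2R)^m
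$$
with probability at least $1-4e^{-2d}$. Condition the signs on this event.

Put $\gamma=c'd^{-1/2}(\sqrt2R)^{-m}$ and $f_\sigma=1+\gamma P_\sigma$. If $c'=c'(r,\delta)$ is small, then $|f_\sigma-1|\le1/2$. Cauchy's estimate also gives $|\partial_j\ln f_\sigma|\le\delta$ when all $|\operatorname{Im}z_j|<r$. Thus $f_\sigma\in\mathcal F_d^{\rm per}(r,B,\delta)$, and Taylor's theorem gives
$$
\int f_\sigma\ln f_\sigma\ge\gamma^2/3.
$$

Take $f_1$ uniform. Both functionals vanish when $f_2$ is uniform, and both have modulus at least $\gamma^2/3$ when $f_2=f_\sigma$. The second moment of the likelihood ratio of the mixture over $\sigma$, relative to the uniform hypothesis, is
$$
\mathbb E\left(1+\frac{\gamma^2\langle\boldsymbol\sigma,\boldsymbol\sigma'\rangle}n\right)^N
\le(1-4e^{-2d})^{-2}\exp\left(\frac{N^2\gamma^4}{2n}\right)\le2,
$$
where $\boldsymbol\sigma'$ is an independent copy of $\boldsymbol\sigma$. The two sample laws are consequently within $1/2$ in total variation.

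Hence any estimator errs by at least $\gamma^2/6$ with probability at least $1/4$, either under the uniform density or under some $f_\sigma$. Its worst-case MSE is at least
$$
\gamma^4/144\ge c\,d^{-2}N^{-C/\ln d}.\qquad∎
$$
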